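# A Short Proof of RIC Bounds in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $\Phi$ be a real $m\times n$ matrix and let $k\le n$ be a positive integer. Zhou, Kong and Xiu gave an error estimate for noiseless $l_1$ minimization, and hence exact recovery of $k$-sparse vectors, under the condition**

$$\delta_{k+ak}<\frac32-\frac{1+\sqrt{(4a+3)^2-8}}{8a},\qquad a>\frac38,$$

**on the restricted isometry constant (RIC). We give a short, self-contained proof that applies the restricted isometry property once, on a single index set. It needs neither a decomposition into blocks nor a convex combination of sparse vectors. The original argument also uses $\delta_{8ak}\le1$. We obtain the original error constant in that case, and the same constant with $\delta_{8ak}$ replaced by $1$ otherwise. The proof also covers the weaker condition $\delta_{k+ak}<\sqrt{a/(1+a)}$, $a>0$, of Cai and Zhang.**

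***Index Terms*—compressed sensing, restricted isometry constant, null space property, $l_1$ minimization, exact recovery**

## I. Introduction

Compressed sensing, which goes back to Donoho [7], Candès, Romberg and Tao [4] and Candès and Tao [5], asks when a sparse signal can be computed from a small number of linear measurements. The monograph [8] gives an account of the theory and its applications.

Given $\Phi\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, the sparsest signal consistent with the data solves

$$\min\|x\|_0\quad\text{s.t. }\Phi x=y, \tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. Since (1) is hard in general, it is usually replaced by the convex problem

$$\min\|x\|_1\quad\text{s.t. }\Phi x=y. \tag{2}$$

We call $x$ *$k$-sparse* if $\|x\|_0\le k$. For $1\le k\le n$, we write $x^{(k)}$ for a vector obtained by keeping $k$ entries of $x$ of largest magnitude and setting the others to zero.

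For a positive integer $s$, the *restricted isometry constant* $\delta_s$ of [5] is the least nonnegative number for which

$$(1-\delta_s)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta_s)\|z\|_2^2\quad\text{whenever }\|z\|_0\le s. \tag{3}$$

For real $s>0$ we put $\delta_s:=\delta_{\lceil s\rceil}$. Thus $\delta_s$ is nondecreasing in $s$.

Many conditions on the RIC guarantee that (2) recovers every $k$-sparse vector. Candès [3] obtained $\delta_{2k}<\sqrt2-1$, and Mo and Li [9] obtained $\delta_{2k}<0.4931$. Zhou, Kong and Xiu [14] gave condition (5) below. Their proof cuts the error into blocks, estimates the blocks by a refined inequality between the $l_1$ and $l_2$ norms, and maximizes over the share of the $l_1$ norm carried by one block.

Cai and Zhang [2, Theorem 1.1 and Remark 2.2] then reached $\delta_{tk}<\sqrt{(t-1)/t}$ for $t>1$, which is sharp for $t\ge4/3$. Theirs is the simplest earlier proof that we know, and the closest to ours. They show by induction that the small entries of the error form a convex combination of sparse vectors (see also Xu and Xu [11]). They insert these vectors into a quadratic identity with the tuned parameter $\sqrt{t(t-1)}-(t-1)$ and apply (3) to each term. Under the same condition, Ranjan and Vidyasagar [10] derived the robust null space property and $l_1$ error estimates.

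We give a simpler proof of the following theorem.

**Theorem I.1.** *Let $\Phi x=y$, let $\hat x$ be any solution of* (2), *let $a>0$, and write $\delta:=\delta_{k+ak}$. In each of the two cases below, the stated constant $C$ is less than $1$ and*

$$\|\hat x-x\|_1\le\frac{2(1+C)}{1-C}\,\|x-x^{(k)}\|_1. \tag{4}$$

*In particular, $\hat x=x$ when $x$ is $k$-sparse.*

(i) *The condition*

$$a>\frac38,\qquad \delta<\frac32-\frac{1+\sqrt{(4a+3)^2-8}}{8a} \tag{5}$$

*holds, and $C$ is the positive constant*

$$C_0:=\sqrt{\frac{1+(2-\delta)\gamma}{4a(2-\delta)(1-\delta)}},\qquad\gamma:=\min\{\delta_{8ak},1\}. \tag{6}$$

(ii) *The condition $\delta<\sqrt{a/(1+a)}$ holds, and $C$ is the constant*

$$C_1:=\frac{\delta}{\sqrt{a(1-\delta^2)}}. \tag{7}$$

Case (i) is the main theorem of [14]. There the constant is written with $\delta_{8ak}$ in place of $\gamma$, and the proof takes $\delta_{8ak}\le1$ for granted, in which case the two constants agree. Remark III.2 shows that the minimum in (6) loses nothing and cannot simply be omitted.

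Case (ii) is the condition of [2] with $t=1+a$. The constant $C_1$ also appears, for $t\ge4/3$, in R. Y. Zhang's analysis of the LASSO [13]. Our contribution is therefore the proof, not the bounds. Table I compares the arguments.

| | $\delta_{2k}$ | $\delta_{3k}$ | $\delta_{4k}$ | Where (3) is applied |
|---|---|---|---|---|
| Zhou, Kong, Xiu [14] | 0.5746 | 0.7731 | 0.8445 | the head, all tail blocks and their pairs |
| Cai, Zhang [2] | 0.7071 | 0.8164 | 0.8660 | two vectors per term of a convex decomposition |
| This paper | 0.7071 | 0.8164 | 0.8660 | one index set |

TABLE I. RIC bounds and the use of (3) in their proofs.

The idea is as follows. If $\Phi h=0$ and $u$ is the restriction of $h$ to an index set, then $\|u\|_2^2=\langle g,h\rangle$ for $g=u-\Phi^T\Phi u$. So only one linear functional of $h$ has to be estimated. This can be done by sorting the entries of $g$, instead of decomposing $h$ into sparse pieces.

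Section II contains the inequalities that we need. Section III deduces Theorem I.1, and Section IV gives closing remarks.

## II. Key Inequalities

For an index set $S$, we denote its complement by $S^C$. The vector $z_S$ agrees with $z$ on $S$ and vanishes on $S^C$.

We start with two elementary facts. The first is standard in the analysis of thresholding algorithms, see [8, Chapter 6].

**Lemma II.1.** *If $u$ is supported in $S$ and $|S|\le s$, then*

$$\|(u-\Phi^T\Phi u)_S\|_2\le\delta_s\|u\|_2 .$$

**Proof** Let $\Phi_S$ consist of the columns of $\Phi$ indexed by $S$. By (3), the symmetric matrix $I-\Phi_S^T\Phi_S$ has its eigenvalues in $[-\delta_s,\delta_s]$. Its operator norm is thus at most $\delta_s$. □

The second is the classical greedy bound for the fractional knapsack problem. It is the dual counterpart of the polytope lemma [2, Lemma 1.1], and in this form it needs no induction.

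**Lemma II.2.** *Let $p\ge1$ be an integer. Let $v$ be supported in $J$, with $\|v\|_\infty\le\alpha$ and $\|v\|_1\le p\alpha$. Given $g\in\mathbb R^n$, let $U$ consist of $\min\{p,|J|\}$ indices in $J$ at which $|g_i|$ is largest. Then*

$$\langle g,v\rangle\le\alpha\|g_U\|_1 .$$

**Proof** This is clear if $U=J$. Otherwise $|U|=p$. With $\lambda:=\min_{i\in U}|g_i|$ we have $|g_i|\le\lambda$ on $J\setminus U$, so

$$\langle g,v\rangle\le\lambda\|v\|_1+\sum_{i\in U}(|g_i|-\lambda)|v_i|\le\lambda p\alpha+\alpha\sum_{i\in U}(|g_i|-\lambda)=\alpha\|g_U\|_1 .\qquad\square$$

The next inequality is the core of the proof. The splitting of $h$ at a level $\alpha$ is borrowed from [2]. Singling out the large entries of a vector of correlations is an idea already present in the dual certificate construction of [5].

**Proposition II.3.** *Let $r\ge1$ be an integer with $\delta:=\delta_{k+r}<1$. If $\Phi h=0$ and $|T_0|\le k$, then*

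$$\|h_{T_0}\|_2\le\frac{\delta}{\sqrt{1-\delta^2}}\cdot\frac{\|h_{T_0^C}\|_1}{\sqrt r}. \tag{8}$$

**Proof** Put

$$\alpha:=\frac{\|h_{T_0^C}\|_1}{r},\qquad T_1:=\{i\notin T_0:|h_i|>\alpha\},\qquad T:=T_0\cup T_1,$$

and write $u:=h_T$ and $v:=h_{T^C}$. Since $\|h_{T_0^C}\|_1=r\alpha$, the integer $p:=r-|T_1|$ is positive, and

$$\|v\|_\infty\le\alpha,\qquad\|v\|_1=r\alpha-\|h_{T_1}\|_1\le p\alpha .$$

Let $g:=u-\Phi^T\Phi u$, and take $U\subseteq T^C$ as in Lemma II.2 with $J=T^C$. Then $|U|\le r$ and $|T\cup U|\le k+r$. As $\Phi h=0$, we have $\langle g,h\rangle=\langle u,h\rangle=\|u\|_2^2$. Therefore

$$\begin{aligned}
\|u\|_2^2=\langle g,u\rangle+\langle g,v\rangle
&\le\|g_T\|_2\,\|u\|_2+\|g_U\|_2\,\sqrt r\,\alpha\\
&\le\|g_{T\cup U}\|_2\sqrt{\|u\|_2^2+r\alpha^2}\\
&\le\delta\,\|u\|_2\sqrt{\|u\|_2^2+r\alpha^2}.
\end{aligned} \tag{9}$$

The first inequality uses Lemma II.2 and $\|g_U\|_1\le\sqrt r\|g_U\|_2$. The second is the Cauchy–Schwarz inequality in $\mathbb R^2$, and the third is Lemma II.1 with $S=T\cup U$.

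If $u=0$, then (8) is trivial. Otherwise we divide (9) by $\|u\|_2$ and square, obtaining $(1-\delta^2)\|u\|_2^2\le\delta^2r\alpha^2$. Since $\|h_{T_0}\|_2\le\|u\|_2$, this gives (8). □

## III. Proof of the Main Result

We first compare the two constants in Theorem I.1.

**Lemma III.1.** *Condition* (5) *implies $\delta<1$ and $C_1\le C_0<1$.*

**Proof** The bound on $\delta$ in (5) is the smaller root of the convex quadratic

$$q(z):=4a(2-z)(1-z)-(3-z)=4az^2-(12a-1)z+8a-3 .$$

This root is less than $1$ because $q(1)=-2$. Hence $\delta<1$ and $q(\delta)>0$. As $\gamma\le1$, it follows that

$$C_0^2\le\frac{3-\delta}{4a(2-\delta)(1-\delta)}<1 .$$

Next, $8a\ge1+a$ gives $\gamma\ge\delta$. Since also $1\ge(2-\delta)\delta$, the numerator in (6) is at least $2(2-\delta)\delta$. Thus

$$C_0^2\ge\frac{\delta}{2a(1-\delta)}\ge\frac{\delta}{2a(1-\delta)}\cdot\frac{2\delta}{1+\delta}=C_1^2 .\qquad\square$$

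**Proof of Theorem I.1** In both cases $\delta<1$ and $C_1\le C<1$. This is Lemma III.1 in case (i), and it is immediate from (7) in case (ii). Let $h:=\hat x-x$, so that $\Phi h=0$. Let $T_0$ be the set of $k$ indices kept in $x^{(k)}$.

First, apply Proposition II.3 with $r=\lceil ak\rceil$, for which $\delta_{k+r}=\delta$ and $k/r\le1/a$. We get

$$\|h_{T_0}\|_1\le\sqrt k\,\|h_{T_0}\|_2\le C_1\|h_{T_0^C}\|_1\le C\|h_{T_0^C}\|_1 . \tag{10}$$

Second, we pass from (10) to the error estimate in the usual way [3], [8, Chapter 4]. The minimality of $\hat x$ gives

$$\|x_{T_0}\|_1+\|x_{T_0^C}\|_1\ge\|x+h\|_1\ge\|x_{T_0}\|_1-\|h_{T_0}\|_1+\|h_{T_0^C}\|_1-\|x_{T_0^C}\|_1 .$$

With (10), this yields $(1-C)\|h_{T_0^C}\|_1\le2\|x_{T_0^C}\|_1=2\|x-x^{(k)}\|_1$. Using (10) once more,

$$\|h\|_1\le(1+C)\|h_{T_0^C}\|_1\le\frac{2(1+C)}{1-C}\|x-x^{(k)}\|_1 .$$

This is (4). Its right side vanishes when $x$ is $k$-sparse. □

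**Remark III.2.** Let $\tilde C_0$ be the constant printed in [14], namely (6) with $\delta_{8ak}$ in place of $\gamma$. Then $C_0\le\tilde C_0$, and the factor in (4) increases with $C\in[0,1)$. So under (5), the estimate (4) holds with $\tilde C_0$ whenever $\tilde C_0<1$, and in particular whenever $\delta_{8ak}\le1$.

Condition (5) alone does not force $\tilde C_0<1$. Take $k=a=1$, let $e\in\mathbb R^8$ be the all-ones vector, and let $w\in\mathbb R^8$ have alternating entries $\pm1$. The matrix $I+\frac14ee^T-\frac18ww^T$ has eigenvalues $3$, $0$ and $1$ (six times). It therefore equals $\Phi^T\Phi$ for some $\Phi\in\mathbb R^{7\times8}$, and $\delta_8=2$. Its diagonal entries are $9/8$ and its off-diagonal entries are $1/8$ or $3/8$, so $\delta_2=1/2$. Thus (5) holds, while $\tilde C_0^2=4/3$. Accordingly, [2] quotes the bound $\delta_{2k}<0.5746$ together with the hypothesis $\delta_{8k}<1$. Theorem I.1 needs no such hypothesis.

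## IV. Conclusion

The recovery theorem of [14], including its error constant, follows from the single chain of inequalities (9). So does the sufficiency of the condition $\delta_{tk}<\sqrt{(t-1)/t}$ of [2] for every $t=1+a>1$.

For $t\ge4/3$ this threshold cannot be raised uniformly in $k$, by the examples of Davies and Gribonval [6] for $t=2$ and of Cai and Zhang [2] in general. For $1<t<4/3$ it is not optimal, and our argument gives nothing for $t\le1$. The sharp threshold for $t<4/3$ is $t/(4-t)$, due to Cai and Zhang [1] for $t=1$ and to Zhang and Li [12] in general. It would be interesting to have an equally short proof in that range.
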